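\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ov}{\overline}
\newcommand{\RSV}{\textbf{ResSV}}
\newcommand{\RSVO}{\textbf{ResSV}$^{\mathrm{sat}}$}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\mon}{\operatorname{mon}}
\newcommand{\HS}{\mathit{HS}}
\newcommand{\CNT}{\mathit{CNT}}

\title{ResSV Simulates Every Equivalence-Preserving MaxSAT Proof System:
Polynomially on Soft Formulas, Quasi-Polynomially with Binary Hard Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MaxSAT inference rule is sound when it replaces weighted clauses by weighted
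clauses without changing the cost of any assignment. Larrosa and Rollon showed
that MaxSAT resolution becomes exponentially stronger with the split rule, and
again with the virtual rule. We ask whether any further rule can improve on the
resulting system, \RSV, and show that the answer depends on the width of the hard
clauses of the input. If there are no hard clauses, or only unit ones, \RSV{}
polynomially simulates every sound MaxSAT proof system. If the hard clauses are
binary, it simulates proofs of size $s$ in size $s^{O(\log s)}$, and this is
tight. With hard clauses of width three the gap can be $2^{s^{\Omega(1)}}$. Both
lower bounds hold even if \RSV{} receives for free every clause entailed by the
hard clauses. The quasi-polynomial simulation also covers negative hard clauses of
any width. As a consequence, dual rail refutations of Tseitin formulas on expanders
with $N$ edges need size $2^{\Omega(N/\log N)}$ under every sound set of rules.
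\end{abstract}

\section{Introduction}

A proof system for \emph{MaxSAT} certifies that every assignment has at least a
given cost. Systems based on MaxSAT resolution \cite{BLM,LHG} do so by rewriting.
Each step exchanges some weighted clauses for others with the same cost function,
until the bound appears as the weight of the empty clause.

Larrosa and Rollon \cite{LR} turned this idea into a general definition, under
which any set of equivalence-preserving rules is a sound MaxSAT proof system. They
then exhibited three systems of strictly increasing strength: \textbf{Res}
(resolution), \textbf{ResS} (with split) and \RSV{} (with split and virtual). They
wanted to know what different rules contribute, and whether inference-based solvers
have some inherent limitation.

Their sequence raises the question of whether it continues. The definition allows
far more than local rules. A single rule may rewrite the whole formula, and it may
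be sound for an arbitrarily deep reason. In SAT, the existence of a system that
simulates all others is a long-standing open problem. Moreover, \RSV{} looks like
a poor candidate, since on hard formulas it has only the strength of
Sherali--Adams \cite{AL,BL,LR}.

We show that on soft formulas the sequence ends at \RSV. Any two equivalent soft
formulas with $m$ clauses in total, over $n\ge1$ variables, are joined by a \RSV{}
proof of length $O(nm^{1.71})$. The proof can be computed in polynomial time from
the two formulas alone. We then determine how much of this survives in Partial
MaxSAT. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Hard clauses of the input & Upper bound & Lower bound\\
\hline
none, or units and aliases & $s^{O(1)}$ (Theorem~\ref{th-sim}) & \\
binary & $s^{O(\log s)}$ (Theorem~\ref{th-sim}) & $s^{\Omega(\log s)}$ (Theorem~\ref{th-hs})\\
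negative, of any width & $s^{O(\log s)}$ (Theorem~\ref{th-sim}) & $s^{\Omega(\log s)}$ (Theorem~\ref{th-hs})\\
width at most three & & $2^{s^{\Omega(1)}}$ (Theorem~\ref{th-cnt})\\
\hline
\end{tabular}
\caption{Worst-case size needed by \RSV{} to simulate a proof of size $s$ in an
arbitrary sound MaxSAT proof system. Soft clauses may have any width.}
\label{tab}
\end{table}

The lower bounds are not inherited from SAT. They hold even when every clause
entailed by the hard clauses can be added in one step. Thus, attaching a SAT oracle
to \RSV{} in this way does not make it optimal for Partial MaxSAT.

The upper bounds turn limitations of \RSV{} into limitations of all sound rules.
For instance, the dual rail encoding \cite{IMM,BBIMM} has only negative hard
clauses, and we show that no choice of rules takes it more than quasi-polynomially
beyond Sherali--Adams. We also obtain that Sherali--Adams polynomially simulates
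SubCubeSums, which was left open in \cite{FMSV} (see Section~\ref{sec-rel} for a
possible overlap with a recent preprint). The simulations concern
equivalence-preserving systems. They do not cover systems that define new
variables or that preserve only the optimum.

The paper is organized as follows. Section~\ref{sec-back} fixes notation, and
Section~\ref{sec-prob} defines the two problems used in the lower bounds.
Section~\ref{sec-soft} deals with soft formulas. Sections~\ref{sec-sim}
and~\ref{sec-sep} give the simulations and the separations for formulas with hard
clauses. Section~\ref{sec-rel} discusses earlier work and Section~\ref{sec-conc}
concludes.

\section{Background}\label{sec-back}

\subsection{MaxSAT Problem}

A \emph{clause} is a disjunction of literals on distinct variables, and its
\emph{width} is their number. The empty clause is $\Box$. Repeated literals and
tautologies are removed whenever they arise. We write $[C]$ for the function that
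is $1$ on the assignments falsifying $C$ and $0$ on the others. Thus
\[
[\Box]=1,\qquad [A\lor x]=(1-x)[A],\qquad [A\lor\ov x]=x[A].
\]
The \emph{negation} $\ov C$ of $C=l_1\lor\dots\lor l_p$ is the set of clauses
$l_1\lor\dots\lor l_{i-1}\lor\ov{l_i}$ for $1\le i\le p$. Their functions add up
to $1-[C]$.

A \emph{formula} $\F$ is a multiset of pairs $(C,w)$, where $w$ is a positive
integer (a \emph{soft} clause) or $\infty$ (a \emph{hard} clause). Repeated copies
of a hard clause are ignored. The hard clauses form the \emph{hard part} of $\F$,
and $\F$ is \emph{soft} if its hard part is empty. The \emph{cost} of an assignment
is the total weight that it falsifies, and $\mathit{MaxSAT}(\F)$ is the minimum
cost. We write $\F\equiv\G$ if every assignment has the same cost in both formulas.

A set of clauses $\HH$ \emph{entails} $C$ if all models of $\HH$ satisfy $C$. The
set is \emph{binary} if its clauses have width at most two, and \emph{negative} if
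it contains no positive literal. An \emph{alias} is a pair of clauses
$l\lor\ov{l'}$, $\ov l\lor l'$.

\subsection{MaxSAT Proof Systems}

We use the definitions of \cite{LR}. A \emph{proof system} is a set of rules, each
of which replaces some weighted clauses by others. The system is \emph{sound} if
every application of a rule yields an equivalent formula. A \emph{proof}
$\F\vdash\G$ is a sequence $\F=\F_0;\F_1;\dots;\F_e$ of rule applications with
$\G\subseteq\F_e$. Intermediate formulas may contain negative integer weights, but
all weights in $\F_e$ must be positive. Clauses of weight zero are dropped. A
\emph{refutation} of $\F$ is a proof of $(\Box,\mathit{MaxSAT}(\F))$.

The \emph{length} of the proof is $e$. Its \emph{size} is the number of bits needed
to write its formulas, with weights in binary. Since an arbitrary rule may produce
very many clauses in one step, we compare systems by size.

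The system \RSV{} has the following rules.
\begin{itemize}
\item \emph{Merge} replaces $(C,v),(C,w)$ by $(C,v+w)$, and \emph{unmerge} is its
inverse. In particular, $(C,\infty)$ can be unmerged into $(C,\infty),(C,v)$ for
any finite $v>0$.
\item \emph{Resolution} replaces $(x\lor A,w),(\ov x\lor B,w)$, where $w>0$, by
$(A\lor B,w)$, $(x\lor A\lor\ov B,w)$ and $(\ov x\lor B\lor\ov A,w)$. The negations
are expanded into clauses. If $w=\infty$, the antecedents are kept as well.
\item \emph{Split} replaces $(A,w)$, where $w>0$, by $(A\lor x,w),(A\lor\ov x,w)$.
\item \emph{Virtual} introduces $(A,w),(A,-w)$, where $w$ is finite.
\end{itemize}
For the lower bounds we use a stronger system, \RSVO. It may also add $(C,\infty)$
in one step, for any clause $C$ entailed by the hard part.

\subsection{Sums of Clauses}

A \emph{sum} is a formal integer combination $f=\sum_C w_C\cdot(C)$ of clauses. We
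write $|f|$ for its number of nonzero terms and $\|f\|$ for $\sum_C|w_C|$. Its
\emph{value} is the function $[f]=\sum_C w_C[C]$. Different sums may have the same
value. The clauses of finite weight in a formula $\F$ form a sum, denoted
$\soft(\F)$.

A function is an \emph{$\HH$-combination of $T$ clauses} if it equals $[f]$ on all
assignments, where $|f|\le T$ and every clause of $f$ is entailed by $\HH$. Such a
function vanishes on the models of $\HH$. Sections~\ref{sec-sim} and~\ref{sec-sep}
study how many clauses are needed for the converse.

Finally, give each variable $x$ a formal twin $\ov x$, and let $\mon(C)$ be the
product of the negations of the literals of $C$. A \emph{Sherali--Adams refutation}
of a CNF formula $\varphi$ is a polynomial identity
\[
1+p+\sum_{C\in\varphi}g_C\mon(C)+\sum_x r_x\,(x+\ov x-1)+\sum_x q_x\,(x^2-x)=0
\]
in which $p$ has non-negative coefficients. Its size is the total number of
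monomials, including those in the last two sums.

\section{The Handshake and Counting Problems}\label{sec-prob}

We define two families of formulas. In both, all models of the hard part have the
same cost.

\subsection{Handshake Problem}

Let $h\ge4$, $q=2h+1$ and $V=\{1,\dots,q\}$. The \emph{Handshake Problem} $\HS_h$
describes two graphs on $V$. For each $i\in V$ and $X\subseteq V\setminus\{i\}$
there are variables $a_{i,X}$ and $b_{i,X}$, which say that $X$ is the neighborhood
of $i$ in the first and in the second graph. The hard clauses are
\begin{align*}
&\ov{a_{i,X}}\lor\ov{a_{j,Y}}\quad\text{and}\quad\ov{b_{i,X}}\lor\ov{b_{j,Y}}
 &&\text{if } j\in X \text{ and } i\notin Y &&\text{(symmetry)},\\
&\ov{a_{i,X}}\lor\ov{b_{i,Y}} &&\text{if } |X\cap Y| \text{ is even} &&\text{(parity)}.
\end{align*}
They are both binary and negative.

The variables form $2q$ \emph{blocks}, namely $\{a_{i,X}\}_X$ and $\{b_{i,X}\}_X$
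for $i\in V$. For a set $J$ of blocks, let $C_J$ be the disjunction of all
variables in those blocks. The soft clauses, all of weight $1$, are the clauses
$C_J$ with $|J|$ even and the clauses of $\ov{C_J}$ with $|J|$ odd. The size of
$\HS_h$ is $2^{\Theta(h)}$.

\begin{property}\label{pr-hs}
We have $[\soft(\HS_h)]=2^{2q-1}+g$, where $g$ is $1$ if every block contains a
true variable and $0$ otherwise. The hard part is satisfiable, and all its models
have cost $2^{2q-1}$.
\end{property}

\begin{proof}
Expanding the product over all blocks $B$ gives
$g=\prod_B(1-[C_{\{B\}}])=\sum_J(-1)^{|J|}[C_J]$. There are $2^{2q-1}$ sets $J$ of
odd size, which gives the first claim. The all-zero assignment is a model. Suppose
that a model has $g=1$, and choose a true variable in each block. By the symmetry
clauses, these variables describe two graphs. By the parity clauses, all $q$
vertices have odd degree in their intersection. This is impossible because $q$ is
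odd.
\end{proof}

\subsection{Counting Problem}

Let $r$ be a positive multiple of $12$, and let $M$ be the power of two with
$r<M\le2r$. We first define a \emph{base} formula $\mathcal B$. It has variables
$x_1,\dots,x_r$ and, for each $i<j$, the bits of a number $z_{ij}\in\mathbb Z_M$.
Put $z_{ji}=-z_{ij}$, and let $\beta_i$ be $1$ for $i\le r/2$ and $0$ otherwise.
Consider the congruences
\begin{equation}\label{eq-cong}
x_i+\sum_{j\ne i}z_{ij}\equiv\beta_i\pmod M\qquad(1\le i\le r).
\end{equation}
Each is checked by its own circuit with $O(r\log r)$ gates of fan-in at most two.
The formula $\mathcal B$ is the usual encoding of these circuits in width at most
three, with a variable for each gate and a unit clause for each output.
\emph{Group} $i$ consists of the inputs and gates of circuit $i$. Every clause of
$\mathcal B$ lies within a group, and every variable lies in one or two groups.

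The \emph{Counting Problem} $\CNT_r$ represents each base variable $y$ as
$y'\oplus y''$. Take a clause $l_1\lor\dots\lor l_p$ of $\mathcal B$. Each $l_i$ is
falsified by two assignments to its pair of new variables. For each of the $2^p$
ways of choosing one such assignment for every $i$, let $D_i$ be the binary clause
that forbids the $i$th choice. If $p=1$, add the hard clause $D_1$. Otherwise, take
a fresh \emph{tuple} of variables $t_1,\dots,t_p$ and add the hard clauses
\[
t_1\lor\dots\lor t_p,\qquad \ov{t_1}\lor D_1,\quad\dots,\quad\ov{t_p}\lor D_p.
\]
The soft clauses are $(x_i'\lor\ov{x_i''},1)$ and $(\ov{x_i'}\lor x_i'',1)$ for
$1\le i\le r$. All clauses have width at most three, and the size of $\CNT_r$ is
$O(r^2\log^2r)$.

\begin{property}\label{pr-cnt}
The hard part of $\CNT_r$ is satisfiable, and all its models have cost $r/2$.
\end{property}

\begin{proof}
An assignment to the pairs extends to a model exactly when the values
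$y=y'\oplus y''$ satisfy $\mathcal B$. Its cost is then $\sum_i x_i$. Adding the
congruences gives $\sum_ix_i\equiv r/2\pmod M$, so $\sum_ix_i=r/2$ because $M>r$.
The values $x_i=\beta_i$ and $z_{ij}=0$ satisfy all the congruences.
\end{proof}

\section{Soft Formulas}\label{sec-soft}

For a clause $A$ and a variable $x$ not occurring in it, the \emph{split sum} is
\[
\partial(A,x)=(A\lor x)+(A\lor\ov x)-(A).
\]
Its value is zero. Every sum of value zero is a combination of split sums, as one
sees by splitting all clauses to full width. That takes exponentially many terms.
To do better, we use the fact that a split sum can eliminate any one of its three
clauses, and we always eliminate the rarest kind. Let $\gamma=\log_{3/2}2<1.71$.

\begin{lemma}\label{le-fill}
Let $f$ be a sum over $n$ variables with $|f|=m$ and $[f]=0$. Then $f$ is, as a
formal sum, an integer combination of at most $nm^\gamma$ split sums. Each
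coefficient has absolute value at most $\|f\|$, and the combination can be computed
in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n=0$, the only clause is $\Box$, so $f=0$. Otherwise
fix a variable $x$. Define three linear maps on sums over the other variables by
\[
e_0(A)=-(A),\qquad e_1(A)=(A\lor x),\qquad e_2(A)=(A\lor\ov x).
\]
Each map sends a split sum to a split sum or to the negative of one. Moreover,
$(e_0+e_1+e_2)(A)=\partial(A,x)$.

Write $f=e_0(f_0)+e_1(f_1)+e_2(f_2)$ and $m_i=|f_i|$, so that $m_0+m_1+m_2=m$.
Setting $x=0$ in $[f]=0$ gives $[f_1]=[f_0]$, and setting $x=1$ gives
$[f_2]=[f_0]$. Name the indices $a,b,c$ so that $m_a\le m_b\le m_c$. Then
\[
f=(e_0+e_1+e_2)(f_a)+e_b(f_b-f_a)+e_c(f_c-f_a).
\]
The first term is a combination of $m_a$ split sums. The sums $f_b-f_a$ and
$f_c-f_a$ have value zero, norm at most $\|f\|$, and one variable fewer. Applying
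the induction hypothesis to both, the total number of split sums is at most
\[
m_a+(n-1)\bigl((m_a+m_b)^\gamma+(m_a+m_c)^\gamma\bigr).
\]
It therefore suffices to show that
\begin{equation}\label{eq-conv}
(m_a+m_b)^\gamma+(m_a+m_c)^\gamma\le m^\gamma.
\end{equation}
The left side is a convex function of $(m_a,m_b,m_c)$. This point lies in the
triangle with vertices $(0,0,m)$, $(0,m/2,m/2)$ and $(m/3,m/3,m/3)$. The values at
these vertices are $m^\gamma$, $2^{1-\gamma}m^\gamma$ and
$2(2/3)^\gamma m^\gamma=m^\gamma$, which proves \eqref{eq-conv}.

By \eqref{eq-conv}, each level of the recursion contains at most $m^\gamma$ nonzero
sums. Hence the procedure runs in polynomial time.
\end{proof}

\begin{example}
With unit weights, $\{x\lor\ov y,\ y\lor\ov z,\ z\lor\ov x\}$ is equivalent to
$\{\ov x\lor y,\ \ov y\lor z,\ \ov z\lor x\}$. For their difference and the
variable $x$ we get
\[
f_0=(\ov y\lor z)-(y\lor\ov z),\qquad f_1=(\ov y)-(\ov z),\qquad f_2=(z)-(y).
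\]
All three have value $y-z$. Two split sums reduce this identity of six terms to two
identities of four terms. This is a case of equality in \eqref{eq-conv}.
\end{example}

\begin{theorem}\label{th-soft}
Let $\F\equiv\G$ be soft formulas over $n\ge1$ variables, with $m$ clauses and
total weight $W$ between them. There is a \RSV{} proof of length $O(nm^\gamma)$
that starts with $\F$ and ends with $\G$. Its weights have absolute value
$O(nm^\gamma W)$, and it can be computed in polynomial time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le-fill} to $\soft(\G)-\soft(\F)$. We add each resulting term
$u\,\partial(A,x)$ to the current formula, as follows.
\begin{itemize}
\item If $u>0$, introduce $(A,u),(A,-u)$ with virtual, and split $(A,u)$ on $x$.
\item If $u<0$, apply virtual with weight $|u|$ to $A\lor x$ and to $A\lor\ov x$.
Then resolve the two positive clauses into $(A,|u|)$. The other consequents are
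tautologies.
\end{itemize}
The current formula now has the formal sum $\soft(\G)$. Merging equal clauses
removes all negative weights, and unmerging restores any repeated clauses of $\G$.
This takes $O(1)$ steps for each split sum and for each clause of $\F$ and $\G$.
Every weight that occurs is a sum of $O(nm^\gamma)$ numbers of absolute value at
most $W$.
\end{proof}

The first and last formulas of any sound proof are equivalent. Hence, for a soft
formula $\F$, the size of the smallest \RSV{} refutation is polynomially related to
the size of $\F$ plus the size of the smallest equivalent formula containing
$(\Box,\mathit{MaxSAT}(\F))$. Only the cost of writing the final formula can make a
refutation large.

A \emph{SubCubeSums} refutation of a CNF formula $\varphi$ is a multiset $\psi$ of
clauses with $\sum_{C\in\varphi}[C]=1+\sum_{D\in\psi}[D]$ \cite{FMSV}.

\begin{corollary}\label{co-scs}
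If $\varphi$ has $n\ge1$ variables and a SubCubeSums refutation $\psi$, then it has
a Sherali--Adams refutation of size $O(n(|\varphi|+|\psi|+1)^\gamma)$ with
polynomially bounded integer coefficients.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{le-fill} to $(\Box)+\sum_{D\in\psi}(D)-\sum_{C\in\varphi}(C)$, and
replace every clause $C$ by $\mon(C)$. The split sum $\partial(A,x)$ becomes
$\mon(A)(x+\ov x-1)$.
\end{proof}

\section{Simulations with Hard Clauses}\label{sec-sim}

If two equivalent formulas have hard clauses, their soft parts need only agree on
the models of the hard part $\HH$. We first write the difference as an
$\HH$-combination, and then reduce to Theorem~\ref{th-soft}.

\subsection{Sums that Vanish on the Models}

\begin{lemma}\label{le-sub}
Suppose that $x=t$ in every model of $\HH$, where $t$ is a constant or a literal on
another variable. Let $f$ be a sum whose value vanishes on the models of $\HH$.
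Obtain $f'$ and $\HH'$ by substituting $t$ for $x$. Then:
\begin{enumerate}
\item $[f]-[f']$ is an $\HH$-combination of $2|f|$ clauses;
\item $[f']$ vanishes on the models of $\HH'$;
\item every clause entailed by $\HH'$ is entailed by $\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every clause $A$ without $x$ we have
\[
[A\lor x]-[A\lor t]=[A\lor\ov t]-[A\lor\ov x]=[A\lor x\lor\ov t]-[A\lor\ov x\lor t],
\]
since all three expressions equal $(t-x)[A]$. Each of the two disjunctions on the
right is identically true or is a clause entailed by $\HH$. This proves the first
claim. The other two hold because the models of $\HH$ are exactly the models of
$\HH'$ extended by $x=t$.
\end{proof}

\begin{lemma}\label{le-hard}
Let $\HH$ be a set of clauses over $n$ variables. Let $f$ be a sum over these
variables, with $|f|=m\ge1$, whose value vanishes on the models of $\HH$.
\begin{enumerate}
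\item If $\HH$ consists of clauses of width at most one and aliases, then $[f]$ is
an $\HH$-combination of $2m(n+1)$ clauses.
\item If $\HH$ is binary or negative, then $[f]$ is an $\HH$-combination of
$2m(n+1)^d$ clauses, where $d=1+\lfloor\log_{3/2}m\rfloor$.
\end{enumerate}
In each case, the combination can be computed in time polynomial in the input size
and the stated bound.
\end{lemma}

\begin{proof}
We use induction on $n$. If $\HH$ is unsatisfiable, it entails every clause and $f$
itself is the required combination. If $\HH$ is empty, then $[f]=0$ and no clause
is needed. These cases include $n=0$, so assume that neither holds.

For the first claim, $\HH$ contains a unit clause or an alias, and so
Lemma~\ref{le-sub} applies. The set $\HH'$ is again of the same kind. Thus
$2m+2mn$ clauses suffice.

For the second claim there are two cases.

\emph{Every literal occurs in $\HH$.} Then $\HH$ is not negative, so it is binary.
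Consider its implication graph, with arcs $\ov l\to l'$ and $\ov{l'}\to l$ for each
clause $l\lor l'$, and an arc $\ov l\to l$ for each unit clause $l$. Every literal
has an outgoing arc and there are no loops, so there is a cycle through at least
two literals. These literals have equal values in every model. As $\HH$ is
satisfiable, they are on different variables. Hence Lemma~\ref{le-sub} applies, and
$\HH'$ is binary. The number of clauses needed is at most
$2m+2mn^d\le2m(n+1)^d$.

\emph{Some literal does not occur in $\HH$.} We may assume that it is a positive
literal $x$. Indeed, if $\HH$ is negative any variable will do, and if $\HH$ is
binary we can exchange the roles of $x$ and $\ov x$. Let $\HH_0$ and $\HH_1$ be the
restrictions of $\HH$ by $x=0$ and $x=1$. They are of the same kind as $\HH$. The
set $\HH_0$ consists of the clauses of $\HH$ without $\ov x$, so
$\HH_0\subseteq\HH$ and $\HH_0\subseteq\HH_1$.

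Separate the terms of $f$ according to whether they contain neither $x$ nor
$\ov x$, contain $x$, or contain $\ov x$. This gives
\[
[f]=[f_0]+(1-x)[f_1]+x[f_2],
\]
where the sums $f_i$ do not mention $x$, and their sizes $m_i$ add up to $m$. The
function $[f_0+f_1]$ vanishes on the models of $\HH_0$, and hence on those of
$\HH_1$. The function $[f_0+f_2]$ vanishes on the models of $\HH_1$. By
subtraction, so does $[f_2-f_1]$. We now have two decompositions:
\begin{align*}
[f]&=(1-x)[f_0+f_1]+x[f_0+f_2],\\
[f]&=[f_0+f_1]+x[f_2-f_1].
\end{align*}
Use the first if $m_0\le m_1$, and the second otherwise. Apply the induction
hypothesis to the left sum with $\HH_0$, and to the right sum with $\HH_1$. If
$\HH_0$ entails $A$, then $\HH$ entails both $A$ and $A\lor x$. If $\HH_1$ entails
$A$, then $\HH$ entails $A\lor\ov x$. The two results therefore give an
$\HH$-combination for $[f]$.

The left sum has at most $m-m_2$ terms. The right sum has at most
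$m_2+\min(m_0,m_1)\le(m+m_2)/2$ terms. Both numbers are at most $m$. The first is
at most $2m/3$ if $m_2\ge m/3$, and the second is at most $2m/3$ otherwise. A sum
with at most $2m/3$ terms is either zero or has exponent at most $d-1$ in the
bound. Hence the number of clauses is at most
\[
2mn^d+2mn^{d-1}\le2m(n+1)^d.
\]

The same induction shows that the recursion on nonzero sums has at most $(n+1)^d$
leaves, and its depth is at most $n$. Norms never increase. Each call takes
polynomial time, because satisfiability is easy for binary sets and for negative
sets.
\end{proof}

\subsection{The Simulation}

\begin{theorem}\label{th-sim}
Consider a proof $\F\vdash\G$ of size $s$ in any sound MaxSAT proof system, and let
$\HH$ be the hard part of $\F$.
\begin{enumerate}
\item If $\HH$ is empty, or consists of clauses of width at most one and aliases,
then a \RSV{} proof $\F\vdash\G$ can be computed in time $s^{O(1)}$.
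\item If $\HH$ is binary or negative, then a \RSV{} proof $\F\vdash\G$ can be
computed in time $s^{O(\log s)}$.
\end{enumerate}
No restriction is placed on the hard clauses that appear later in the given proof.
\end{theorem}

\begin{proof}
Let $\F_e\supseteq\G$ be the last formula of the proof, and let $n\le s$ be the
number of variables. By soundness $\F\equiv\F_e$. Hence $\HH$ entails the hard
clauses of $\F_e$, and the value of $\soft(\F)-\soft(\F_e)$ vanishes on the models
of $\HH$. Lemma~\ref{le-hard} gives
\begin{equation}\label{eq-comb}
[\soft(\F)]-[\soft(\F_e)]=\sum_{t=1}^T w_t[C_t],
\end{equation}
where $\HH$ entails every $C_t$. Here $T=s^{O(1)}$ in the first case and
$T=s^{O(\log s)}$ in the second.

We begin by closing $\HH$ under resolution. This takes $O(n^2)$ steps if $\HH$ is
binary, and none if it is negative. By the completeness of resolution for
consequences, every clause entailed by $\HH$ now contains an available hard clause.
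A hard clause $D$ can be extended by a literal without being lost: split it, and
resolve the two resulting hard clauses to recover $D$. In this way we derive each
$C_t$, and each hard clause of $\F_e$, as a hard clause in $O(n)$ steps.

For every $t$ with $w_t<0$, unmerge $(C_t,-w_t)$ from $(C_t,\infty)$. Consider the
soft formula made of these clauses and the soft clauses of $\F$. By
\eqref{eq-comb}, it is equivalent to the soft formula made of the soft clauses of
$\F_e$ and the clauses $(C_t,w_t)$ with $w_t>0$. Theorem~\ref{th-soft} transforms
the first into the second. The resulting formula contains $\F_e$ and has only
positive weights. The whole construction takes time polynomial in $s$ and in the
bound on $T$.
\end{proof}

\subsection{Dual Rail Refutations}

Let $\varphi$ be a CNF formula over $x_1,\dots,x_N$, with $N\ge2$. Its \emph{dual
rail encoding} \cite{IMM,BBIMM} has variables $p_i$ and $n_i$. Each clause of
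$\varphi$ becomes a hard clause, with $\ov{n_i}$ in place of $x_i$ and $\ov{p_i}$
in place of $\ov{x_i}$. For each $i$ the encoding also contains
$(\ov{p_i}\lor\ov{n_i},\infty)$, $(p_i,1)$ and $(n_i,1)$. A \emph{dual rail
refutation} of $\varphi$ is a proof of $(\Box,N+1)$ from this formula.

\begin{corollary}\label{co-dr}
If $\varphi$ has a dual rail refutation of size $s$ in some sound MaxSAT proof
system, then it has a Sherali--Adams refutation of size $s^{O(\log N)}$.
\end{corollary}

\begin{proof}
Set any additional variables in the last formula of the proof to $0$. The hard part
of the encoding is negative, so Lemma~\ref{le-hard} gives \eqref{eq-comb} over $2N$
variables, with $T=s^{O(\log N)}$. Each $C_t$ contains a hard clause of the
encoding.

Substitute $x_i$ for $p_i$ and $\ov{x_i}$ for $n_i$. The function $[\soft(\F)]$
becomes $N$, and $[\soft(\F_e)]$ becomes $N+1+[f]$ for a sum $f$ with non-negative
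coefficients. Each $C_t$ becomes a tautology, which we drop, or a clause $C'_t$
that contains a clause of $\varphi$. Thus $(\Box)+f+\sum_tw_t\cdot(C'_t)$ has value
zero. Lemma~\ref{le-fill} turns this into a polynomial identity, as in
Corollary~\ref{co-scs}. Each $\mon(C'_t)$ is a multiple of $\mon(C)$ for some
$C\in\varphi$, so the identity is a Sherali--Adams refutation.
\end{proof}

Unsatisfiable Tseitin formulas on constant-degree expanders with $N$ edges require
Sherali--Adams refutations with $2^{\Omega(N)}$ monomials, even with twin variables
\cite{Gri,AH}. By Corollary~\ref{co-dr}, their dual rail refutations have size
$2^{\Omega(N/\log N)}$ in every sound MaxSAT proof system.

\section{Separations with Hard Clauses}\label{sec-sep}

Let \textbf{S} be \RSV{} with two more rules. One replaces $\HS_h$ by its hard part
and $(\Box,2^{2q-1})$. The other replaces $\CNT_r$ by its hard part and
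$(\Box,r/2)$. These rules are sound by Properties~\ref{pr-hs} and~\ref{pr-cnt}, and
their applications can be recognized in polynomial time. So \textbf{S} is an
efficiently checkable sound system that refutes both problems in linear size.

We now prove lower bounds for these problems in \RSVO. Both rest on the next lemma.

\begin{lemma}\label{le-ext}
Suppose that the hard part $\HH$ of $\F$ is satisfiable and that all its models
have cost $k$. If $\F$ has a \RSVO{} refutation with $T$ distinct clauses, then
$[\soft(\F)]-k$ is an $\HH$-combination of $T$ clauses.
\end{lemma}

\begin{proof}
Every hard clause in the refutation is entailed by $\HH$. Follow the function
$[\soft(\F_i)]$ along the refutation. It is unchanged by steps that involve only
finite weights, and by steps that involve only hard clauses. The remaining steps
merge a finite weight into a hard clause $C$, or unmerge one from it. They change
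the function by an integer multiple of $[C]$.

The last formula contains $(\Box,k)$ and has only positive weights. Every model of
$\HH$ has cost $k$, so it satisfies all the other clauses of that formula. These
clauses are therefore entailed by $\HH$ too. Thus $[\soft(\F)]-k$ is a combination
of entailed clauses that occur in the refutation. If the refutation uses variables
that are not in $\F$, set them to $0$. Each entailed clause then becomes true or
remains entailed.
\end{proof}

\subsection{Width Two}

\begin{theorem}\label{th-hs}
Every \RSVO{} refutation of $\HS_h$ contains at least $2^{h(h-1)-1}$ distinct
clauses. This is $s^{\Omega(\log s)}$, where $s$ is the size of $\HS_h$.
\end{theorem}

\begin{proof}
Suppose that the refutation has $T$ distinct clauses. By Lemma~\ref{le-ext} and
Property~\ref{pr-hs}, we have $g=\sum_tw_t[C_t]$, with at most $T$ terms and with
every $C_t$ entailed by the hard part. Each $C_t$ contains a hard clause.
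Otherwise, making true exactly the variables that occur negatively in $C_t$ would
give a model that falsifies it.

Let $E$ be the edge set of the complete graph on $V$. For graphs $u,v\subseteq E$,
let $\alpha(u,v)$ be the assignment that makes true exactly the $a$-variables
describing $u$ and the $b$-variables describing $v$. We regard functions of $(u,v)$
as real matrices, with rows indexed by $u$ and columns by $v$. All products of such
matrices below are entrywise.

Put $R_t(u,v)=[C_t](\alpha(u,v))$. This is a function of $u$ times a function of
$v$, so multiplying a matrix by $R_t$ cannot increase its rank. Since
$g(\alpha(u,v))=1$ for all $u$ and $v$,
\begin{equation}\label{eq-tile}
\sum_tw_tR_t=1.
\end{equation}
Let $\sigma_i(u,v)$ be $1$ if $i$ has odd degree in $u\cap v$, and $-1$ otherwise.
The assignments $\alpha(u,v)$ satisfy all symmetry clauses. Hence, if $R_t\ne0$,
then $C_t$ contains a parity clause. So there is a vertex $i$ such that
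$\sigma_i=-1$ wherever $R_t=1$.

We construct a matrix that has high rank, but agrees with a matrix of low rank on
each set $\{\sigma_i=-1\}$. For $L\subseteq E$, let
$\chi_L(u,v)=(-1)^{|u\cap v\cap L|}$. This matrix is a Kronecker product of one
$2\times2$ Hadamard matrix for each edge in $L$ and one all-ones matrix for each
other edge. Thus $\rk\chi_L=2^{|L|}$. For $U\subseteq V$, let $\delta(U)$ be the
set of edges with exactly one end in $U$, and put
\[
P_U=\chi_E\prod_{i\in U}\sigma_i=(-1)^{|U|}\chi_{E\setminus\delta(U)},
\qquad P=\sum_{|U|\le h}P_U.
\]
If $|U|=j$, then $\rk P_U=2^{|E|-j(q-j)}$.

The term $P_\emptyset$ has rank $2^{|E|}$. For $j\le h$ we have $q-j\ge h+1$, and
$q\,2^{-(h+1)}<1/3$ because $h\ge4$. Subadditivity of rank gives
\[
\rk P\ \ge\ 2^{|E|}\Bigl(1-\sum_{j=1}^h\binom qj2^{-j(q-j)}\Bigr)
\ \ge\ 2^{|E|}\Bigl(1-\sum_{j\ge1}3^{-j}\Bigr)=2^{|E|-1}.
\]

On the other hand, at entries where $\sigma_i=-1$ we have $P_U+P_{U\cup\{i\}}=0$
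for every $U$ with $i\notin U$. At these entries all terms of $P$ cancel in pairs,
except those with $i\notin U$ and $|U|=h$. Consequently, for every $t$,
\[
\rk(PR_t)\ \le\ \binom{2h}{h}2^{|E|-h(h+1)}\ \le\ 2^{|E|-h(h-1)}.
\]
Multiplying \eqref{eq-tile} by $P$ and taking ranks, we obtain
$2^{|E|-1}\le T\,2^{|E|-h(h-1)}$. This is the claimed bound. The last statement
follows from $s=2^{\Theta(h)}$.
\end{proof}

The hard part of $\HS_h$ is both binary and negative. Hence, for both classes, the
second part of Theorem~\ref{th-sim} is optimal up to the constant in the exponent.

\subsection{Width Three}

Call a set of base variables \emph{small} if it is contained in the union of fewer
than $r/2$ groups. A clause or monomial is small if its set of variables is small.

\begin{lemma}\label{le-small}
The function $\sum_ix_i-r/2$ is not a linear combination of functions $[C]$ in
which every $C$ is small and entailed by $\mathcal B$.
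\end{lemma}

\begin{proof}
For a proper subset $I$ of $\{1,\dots,r\}$, define a distribution $\mu_I$ on
assignments as follows. Set all $x_i$ to $0$. Choose the numbers $z_{ij}$ uniformly
among those that satisfy the congruences \eqref{eq-cong} indexed by $I$. Then
evaluate the gates.

For any fixed $j\notin I$, we can sample $\mu_I$ by choosing all numbers other than
$z_{ij}$, $i\in I$, independently and uniformly, and then solving congruence $i$
for $z_{ij}$. Suppose that $I\subseteq I'$ are proper subsets, and use the same
$j\notin I'$ for both. This shows that $\mu_I$ and $\mu_{I'}$ have the same
marginal on the groups in $I$.

Define a linear functional $\Lambda$ on the span of the small multilinear
monomials. Its value on a monomial is the expectation under $\mu_I$, where
$|I|<r/2$ and the groups in $I$ cover the monomial. The choice of $I$ does not
matter, because the union of two choices is a proper subset. We have
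$\Lambda(1)=1$ and $\Lambda(x_i)=0$, so $\Lambda(\sum_ix_i-r/2)\ne0$.

Now let $C$ be an entailed clause covered by the groups in $I$, where $|I|<r/2$.
Then $\Lambda([C])$ is the probability that $\mu_I$ falsifies $C$. We claim that
the values of the groups in $I$, in any outcome of $\mu_I$, extend to a model of
$\mathcal B$. Set $x_i=1$ for exactly $r/2$ indices outside $I$. Fix $j\notin I$,
and solve congruence $i$ for $z_{ij}$ for every $i\notin I\cup\{j\}$. Congruence
$j$ then holds too, because the sum of all the congruences holds. Re-evaluating the
gates gives a model, and no group in $I$ has changed. Since $C$ is entailed, it
follows that $\Lambda([C])=0$, which proves the lemma.
\end{proof}

\begin{theorem}\label{th-cnt}
Every \RSVO{} refutation of $\CNT_r$ contains at least $(6/5)^{r/12}$ distinct
clauses. This is $2^{s^{\Omega(1)}}$, where $s$ is the size of $\CNT_r$.
\end{theorem}

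\begin{proof}
Suppose that there is a refutation with fewer clauses. By Lemma~\ref{le-ext} and
Property~\ref{pr-cnt},
\begin{equation}\label{eq-cnt}
\sum_i(x_i'\oplus x_i'')-r/2=\sum_{C}w_C[C],
\end{equation}
where the sum on the right ranges over fewer than $(6/5)^{r/12}$ clauses entailed
by the hard part. We apply a random substitution of constants and base literals.
\begin{itemize}
\item For each base variable $y$, independently, choose one of $y',y''$ uniformly
and give it a uniform constant value. Replace the other by $y$ or $\ov y$, so that
$y'\oplus y''=y$.
\item Consider a tuple $t_1,\dots,t_p$ for a base clause $l_1\lor\dots\lor l_p$.
Each $D_i$ has become true with probability $1/2$, and otherwise it has become
$l_i$. If some $D_i$ are true, choose one such $i$ uniformly with a fresh coin, set
$t_i=1$, and set the rest of the tuple to $0$. If none is true, replace each $t_i$
by $l_i$.
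\end{itemize}
Under every outcome, each hard clause becomes true or becomes a clause of
$\mathcal B$. Hence each clause in \eqref{eq-cnt} becomes true or becomes a clause
entailed by $\mathcal B$. The left side of \eqref{eq-cnt} becomes
$\sum_ix_i-r/2$.

Define the \emph{scope} of $y'$ and of $y''$ to be $\{y\}$. The scope of a tuple
variable is the set of variables of its base clause. Every scope has at most three
elements and lies within a group. Each variable is replaced by a constant or by a
literal from its scope, and variables with pairwise disjoint scopes are replaced
independently.

Every variable receives each of the two constants with probability at least $1/6$.
For $y'$ and $y''$ the probability is $1/4$. A tuple variable receives $1$ with
probability at least $\frac12\cdot\frac13$. It receives $0$ whenever another
variable of its tuple receives $1$, and every tuple has at least two variables.

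Call a clause \emph{wide} if it has $r/12$ variables with pairwise disjoint scopes.
A wide clause fails to become true with probability at most $(5/6)^{r/12}$. By the
union bound, some outcome makes all wide clauses in \eqref{eq-cnt} true.

In a clause that is not wide, take a maximal family of pairwise disjoint scopes.
Their union $Y$ has fewer than $r/4$ elements, so fewer than $r/2$ groups meet $Y$.
Every scope of the clause meets $Y$ and lies within a group, so it lies within one
of those groups. After the substitution, the clause is therefore true or small. For
the chosen outcome, \eqref{eq-cnt} now contradicts Lemma~\ref{le-small}.
\end{proof}

\section{Related Work}\label{sec-rel}

We review the closest earlier results, and then the origins of the techniques.

\subsection{Dual Rail Encoding and Circular Proofs}

Bonet et al.\ \cite{BBIMM} proved an exponential lower bound for dual rail
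refutations of the parity principle when the rule is MaxSAT resolution. Larrosa and
Rollon \cite{LR} showed that \RSV{} with aliases simulates that system.
Corollary~\ref{co-dr} applies to arbitrary sound rules.

Atserias and Lauria \cite{AL} proved that circular resolution is equivalent to
Sherali--Adams. The equivalence between circular resolution and \RSV{} proofs of
$(\Box,1)$ from hard formulas is due to \cite{LR} and to Bonet and Levy \cite{BL}.
These results compare given sets of rules, whereas Theorem~\ref{th-sim} ranges over
all of them.

\subsection{Subcube Sums and Hitting Formulas}

Filmus, Mahajan, Sood and Vinyals \cite{FMSV} introduced SubCubeSums by keeping
only the first and last formulas of a MaxSAT resolution refutation. We use the same
viewpoint. Their lower bounds already apply to every sound system on unweighted
soft formulas, when weights are counted in unary. They left open whether the
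multiples of the Boolean axioms needed to justify such an identity can be kept
polynomial. Corollary~\ref{co-scs} shows that they can.

Filmus, Hirsch, Riazanov, Smal and Vinyals \cite{FHRSV} showed that these
identities can be tested in deterministic polynomial time, using the algorithm of
Raz and Shpilka. In this way they simulated hitting refutations in Extended Frege.
The recent preprint \cite{Hit} relates hitting refutations to Nullstellensatz. We
have seen only an excerpt of it. It may contain a statement close to
Lemma~\ref{le-fill}, and we claim no priority over it for that lemma or for
Corollary~\ref{co-scs}. We know of no earlier version of the results with hard
clauses in Sections~\ref{sec-sim} and~\ref{sec-sep}.

\subsection{Techniques}

Subtracting one slice of a function from the others, as in Lemma~\ref{le-fill}, is
familiar from filling arguments for complete multipartite complexes \cite{DK}. The
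count in Lemma~\ref{le-hard} is the usual one for trees of bounded rank \cite{EH}.
Theorem~\ref{th-hs} uses Razborov's rank measure \cite{Raz}, with a matrix built in
the spirit of the lifting theorem of Pitassi and Robere \cite{PR}.
Theorem~\ref{th-cnt} combines locally consistent distributions for Tseitin-like
systems, as in \cite{Gri}, with the standard random restriction of an XOR
substitution \cite{Ben,FMSV}.

\section{Conclusions and Future Work}\label{sec-conc}

On soft formulas, no equivalence-preserving rule on weighted clauses can shorten
\RSV{} proofs by more than a polynomial. A solver with a larger advantage must
leave this framework, for example by defining new variables, as SAT-based solvers
do. Binary hard clauses allow an advantage of $s^{\Theta(\log s)}$ in the worst
case. Hard clauses of width three allow an exponential advantage, even against
\RSV{} with a SAT oracle for entailed clauses.

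Theorem~\ref{th-soft} also has a use in certification. Any equivalence-preserving
transformation of a soft formula can be given a \RSV{} proof afterwards, from its
input and output alone.

The main case that we leave open is that of Horn hard clauses. The proof of
Lemma~\ref{le-hard} does not extend to them, because a Horn formula may have
neither a pure literal nor an alias. We do not know whether a quasi-polynomial
simulation still holds. We also do not know the best exponent in
Lemma~\ref{le-fill}, or whether Corollary~\ref{co-dr} can be made polynomial.

\end{document}
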